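# Sloped versus Rectangular Pulses: A Boolean Separation for Networks of Spiking Neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the shape of postsynaptic potentials affects the circuit complexity of boolean functions. We exhibit a function of $O(n)$ bits that is computed by two spiking neurons with triangular response functions, but requires $\Omega(n/\log^2 n)$ spikes in every network of polynomial size with piecewise constant response and threshold functions. The bound allows recurrent connections and arbitrary real weights and delays, and it is optimal up to a factor $O(\log n)$. The same lower bound holds for functions computed by a single neuron with a smooth response function, or by a sigmoidal net with one hidden unit.

The proof rests on a new result in communication complexity: half-plane membership requires linear communication even with an NP oracle. This gives the largest possible gap between $\mathrm{P}^{\mathrm{NP}}$ communication and the monochromatic rectangle bound.

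## 1 Definitions and Motivations

Maass [12] considers two kinds of spiking neurons. Those of *type A* have piecewise constant response and threshold functions. For those of *type B* these functions are continuous and piecewise linear. On analog inputs type B is the stronger model.

On *boolean* inputs the evidence in [12] favours type A. It simulates threshold circuits gate by gate. Moreover one neuron of type A computes the coincidence detection function $CD_n=\bigvee_i(x_i\wedge y_i)$, for which a sigmoidal net needs $\Omega(n^{1/4})$ gates. Type B appears to add only a difficulty: the slope of the potential depends on the input bits, so spikes drift apart and must be synchronized again.

*Is this drift only a defect, or does it make some boolean functions much cheaper for type B than for type A?*

We show that it is worth almost linearly many spikes. A potential of slope $s$ reaches the threshold after a time proportional to $1/s$, so the neuron performs a division. The main work is to prove that type A has no cheap substitute for this, although it sees every input bit and may use arbitrary delays.

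We use the noise-free model of [12]. If $F_u$ is the set of firing times of neuron $u$, the potential of neuron $v$ is

$$P_v(t)=\sum_u\ \sum_{s\in F_u,\ s<t} w_{u,v}\,\varepsilon_{u,v}(t-s).$$

The neuron fires as soon as $P_v(t)\ge\Theta_v(t-t')$, where $t'$ is its latest firing time. Before its first spike the threshold has a constant resting value. The response functions $\varepsilon_{u,v}$ vanish near $0$, and the threshold functions $\Theta_v$ are infinite near $0$. A network is of *type A with $K$ pieces* if all these functions are right-continuous step functions with at most $K$ pieces. Cycles are allowed, and all parameters are arbitrary reals.

An input neuron fires at time $0$ if its bit is $1$, and is silent otherwise. One further input neuron, the *reference neuron*, always fires at time $0$. The output is $1$ if a designated neuron fires within a designated time window. We count the non-input neurons, and their spikes up to the end of this window. *Polynomial size* means that $K$ and the number $N$ of neurons are polynomial in the input length.

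For $x,x',y,y'\in\{0,1\}^n$ and $h:[0,2]\to\mathbf R$ put

$$X=\sum_{i=1}^n2^{-i}(x_i+x_i'),\qquad Y=\sum_{i=1}^n2^{-i}(y_i+y_i'),\qquad F_n^h=\begin{cases}1,&\text{if }Y\ge h(X)\\0,&\text{otherwise.}\end{cases}$$

We call $h$ *curved* if it is $C^3$ and some $\xi\in(0,2)$ satisfies $h(\xi)\in(0,2)$ and $h''(\xi)\ne0$. For $h(X)=X^2$ we write $SQ_n$.

Pulse shapes were compared by Maass and Ruf [13], for analog inputs and for language recognition by one fixed recurrent network. Here the network may grow with $n$ and receives its bits in parallel. Schmitt [15] studied the simulation of a single spiking neuron by a disjunction of threshold gates, which is also our starting point.

DasGupta and Schnitger [5] showed that a unary version of $SQ_n$ is computed by two sigmoidal gates but needs $\Omega(\log n)$ threshold gates. Sigmoidal nets with roughly $\sqrt n$ gates have been separated from synchronous stochastic spiking networks [11], and from threshold and ReLU circuits [10]. We know of no earlier boolean separation of type B from type A in the present setting.

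The usual lower bound methods do not give our result. Half-plane membership and related problems have exponentially small discrepancy ([8], [1]), which yields lower bounds for threshold circuits [14]. However, the firing time of a type A neuron can reveal the first $i$ with $x_i=y_i=1$, and the parity of this index already has discrepancy $2^{-n^{\Omega(1)}}$ [3]. In effect such a neuron is an NP oracle.

The standard tool against NP oracles is the product method [9]. It requires a product distribution under which all monochromatic rectangles are small. But the matrix of $SQ_n$ has constant sign-rank, so it has a monochromatic rectangle of constant measure under every product distribution [2]. We therefore work with a measure that is concentrated on the decision boundary.

## 2 Separation and Simulation Results

### 2.1 Computation with Continuous Response Functions

Call $\varepsilon\ge0$ a *smooth EPSP* if it is continuous, vanishes up to some time $\Delta>0$, is $C^\infty$ after $\Delta$, tends to $0$ at infinity, and attains its maximum at a unique point $t_0$, where $\varepsilon''(t_0)<0$. Delayed copies of the customary functions $te^{-t}$ and $e^{-t}-e^{-2t}$ are examples.

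**Theorem 1**

*a) $SQ_n$ is computed by two neurons of type B, each of which fires at most once.*

*b) For every smooth EPSP $\varepsilon$ there is a curved $h$ such that, for all $n$, a single neuron whose response functions are translates of $\varepsilon$ computes $F^h_n$.*

*c) $SQ_n$ is computed by a sigmoidal net with one hidden unit, whose output gate also has direct edges from the inputs.*

**Proof:** For *part a)* let $\Lambda(t)=\max(0,1-|t-1|)$. Every response function will be a translate of $\pm\Lambda$, and long refractory periods prevent second spikes. The first neuron has potential $(X+2)\Lambda(t-1)$ and threshold $1$. It fires at time $1+\tau$, where $\tau=1/(X+2)$. The second neuron has threshold $6$ and potential

$$Y\Lambda(t-3)+(2-X)\Lambda(t-2)+5\Lambda(t-2-\tau),$$

where the last term is its response to the first neuron. The sum of the other two terms has values and slopes bounded by $4$ in absolute value. Hence the maximum is attained at $t=3+\tau$, and equals

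$$Y\tau+(2-X)(1-\tau)+5=6+\frac{Y-X^2}{X+2}.$$

So the second neuron fires if and only if $Y\ge X^2$.

For *part b)* choose $d\in(0,t_0-\Delta)$ with $\varepsilon'(t_0-d)\ne0$. Take the threshold $\theta=\varepsilon(t_0)$ and the potential $Y\varepsilon(t)+\eta X\varepsilon(t-d)$, with a small constant $\eta>0$. The neuron fires if and only if $Y\ge H(\eta X)$, where

$$H(s)=\min_{t:\ \varepsilon(t)>0}\Psi(t,s),\qquad \Psi(t,s)=\frac{\theta-s\,\varepsilon(t-d)}{\varepsilon(t)}.$$

Outside any neighbourhood of $t_0$ the function $\varepsilon$ is bounded away from $\theta$, so for small $|s|$ the minimum is attained near $t_0$. At $(t_0,0)$ we have $\Psi_t=0$, $\Psi_{tt}>0$ and $\Psi_{ts}=-\varepsilon'(t_0-d)/\theta\ne0$. By the implicit function theorem $H$ is smooth near $0$, with $H(0)=1$ and $H''(0)=-\Psi_{ts}^2/\Psi_{tt}\ne0$. Thus $h(X)=H(\eta X)$ is curved for small $\eta$.

*Part c)* is the construction of [5] with binary weights. The sigmoid $\sigma$ has $\sigma''(1)\neq0$, so

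$$X^2=\frac{2\,\bigl(\sigma(1+\eta X)-\sigma(1)-\eta\,\sigma'(1)X\bigr)}{\eta^2\sigma''(1)}+O(\eta).$$

Since $Y-X^2$ is an integer multiple of $4^{-n}$, for small enough $\eta$ the output gate can use this approximation to find the sign of $Y-X^2+4^{-n}/2$. ∎

### 2.2 Computation with Unions of Comparisons

We now turn to a geometric problem. Let $U=[0,1)\times[0,1)$ and $V=[0,1)\times[-1,1)$. For a "point" $p=(a,u)$ and a "line" $\ell=(b,v)$ put

$$Q(p,\ell)=u+v-ab.$$

All sets and functions below are Borel. A *rectangle* is a product set in $U\times V$. A *comparison* is a set $\{(p,\ell):\varphi(p)\ge\psi(\ell)\}$, where $\varphi$ and $\psi$ are arbitrary real functions with finite range. Every rectangle is a comparison.

A *query* asks whether $(p,\ell)$ lies in a given union of $L\ge 1$ comparisons, and has *cost* $\log(2L)$. Logarithms have base 2. The cost of a decision tree of queries is the largest total cost of a path.

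**Theorem 2** *There are constants $c,C>0$ with the following property. If a decision tree of queries on $U\times V$ accepts whenever $Q\ge\gamma$ and rejects whenever $Q\le-\gamma$, where $\gamma>0$, then its cost is at least $c\log(1/\gamma)-C$.*

We follow a path of the tree while keeping a rectangle with many incident pairs, that is, pairs with $Q=0$. Before each query we magnify a part of this rectangle in which the incidences are stable under small shifts of $Q$. Some ingredients are borrowed. Step 1 is the classical smoothing property of the Radon transform. Step 2 follows ideas of the high-low method and of rescaling in incidence geometry ([7], [4]). The deletion in Step 4 is a local version of the one in the product method [9].

**Proof:** The letter $C$ denotes absolute constants that may change from line to line. We write $|\cdot|$ for Lebesgue measure and $\|\cdot\|$ for the $L^2$-norm. The number $\delta$ is always of the form $2^{-j}$ with $j\ge0$. A *$\delta$-square* is a half-open dyadic square of side $\delta$, and $E_\delta f$ is obtained by averaging $f$ over each $\delta$-square.

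For bounded functions $f$ on $U$ and $g$ on $V$, extended by zero, define

$$I_t(f,g)=\int_0^1\!\!\int_0^1\!\!\int_{\mathbf R} f(a,u)\,g(b,ab-u+t)\,du\,db\,da.$$

For $D\subseteq U\times V$ define $I_t(D)$ in the same way, with the indicator of $D$ as integrand. Thus $I_t$ is a measure on $\{Q=t\}$, and

$$\int_{s}^{s'}I_t(D)\,dt=|D\cap\{s\le Q\le s'\}|.\tag{1}$$

We call $I_0(D)$ the *mass* of $D$. The mass of $U\times V$ is $1$, and that of $A\times B$ is at most $\min(|A|,|B|)$.

**Step 1: Smoothing.** *We have $|I_t(f,g)|\le\|f\|\|g\|$ and*

$$|I_t(f,g)-I_0(f,g)|\le C|t|^{1/2}\|f\|\|g\|,\tag{2}$$

$$|I_t(f,g)|\le C\delta^{1/2}\|f\|\|g\|\qquad\text{if }E_\delta f=0\text{ or }E_\delta g=0.\tag{3}$$

The first bound is the Cauchy–Schwarz inequality. For the others put $Tg(a,u)=\int_0^1g(b,ab-u)\,db$ on $\mathbf R^2$, and $e(z)=e^{2\pi iz}$. Take Fourier transforms in the second variable. The transform of $Tg(a+s,u+t)-Tg(a,u)$ is

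$$\int_0^1\hat g(b,-\zeta)\,\bigl(e(\zeta(t-sb))-1\bigr)\,e(-\zeta ab)\,db.$$

Apply Plancherel's theorem first in $u$ and then in $a$. Since $|e(z)-1|^2\le4\pi|z|$, we get

$$\|Tg(\cdot+(s,t))-Tg\|^2=\iint|\hat g(b,-\zeta)|^2\,\frac{|e(\zeta(t-sb))-1|^2}{|\zeta|}\,db\,d\zeta\le4\pi(|s|+|t|)\|g\|^2.$$

Now $I_t(f,g)=\int fJ$ with $J(a,u)=Tg(a,u-t)$, which gives (2). Furthermore

$$\int_U|J-E_\delta J|^2\le\delta^{-2}\int_{[-\delta,\delta]^2}\|J(\cdot+w)-J\|^2\,dw\le C\delta\|g\|^2.$$

If $E_\delta f=0$, then $\int fJ=\int f\cdot(J-E_\delta J)$, which gives (3). The case $E_\delta g=0$ is symmetric.

**Step 2: Magnification.** A *zoom* of ratio $r\in(0,1]$ is a pair $(\pi,\lambda)$ of affine bijections of $\mathbf R^2$ with $Q(\pi p,\lambda\ell)=r^2Q(p,\ell)$. Zooms can be composed, and their ratios multiply.

A *view* of a rectangle $R$ consists of a zoom and a rectangle $A\times B\subseteq U\times V$ of mass $m>0$ with $\pi A\times\lambda B\subseteq R$. Its *value* is

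$$r^{1/8}\,\frac{m^3}{|A||B|}\ \le\ r^{1/8}.$$

Let $\Phi(R)$ be the supremum of the values of all views of $R$. We claim the following.

*If $R$ has a view, then it has a view of value at least $\Phi(R)/16$ such that*

$$|A||B|\le Cm,\tag{4}$$

$$|I_t(f,g)-I_0(f,g)|\le C|t|^{1/4}m\qquad\text{for }|t|\le1,\ |f|\le1_A,\ |g|\le1_B.\tag{5}$$

Start with a view $A_0\times B_0$ of value at least $\Phi(R)/2$. Let $m_0$ be its mass, $\alpha=|A_0|$ and $\beta=|B_0|$. We keep its zoom and shrink the two sets.

For a given $\delta$ consider the $2\delta^{-4}$ triples $z=(a_0,b_0,u_0)$ with $a_0,b_0\in\delta\mathbf Z\cap[0,1)$ and $u_0\in\delta^2\mathbf Z\cap[-1,1)$. Each defines a zoom of ratio $\delta$:

$$\pi_z(a,u)=(a_0+\delta a,\ u_0+\delta b_0a+\delta^2u),$$

$$\lambda_z(b,v)=(b_0+\delta b,\ a_0b_0-u_0+\delta a_0b+\delta^2v).$$

Both maps have determinant $\delta^3$. Their images are described by

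$$\begin{aligned}(a,u)\in\pi_zU&\iff a-a_0\in[0,\delta)\ \text{ and }\ u-b_0(a-a_0)-u_0\in[0,\delta^2),\\ (b,v)\in\lambda_zV&\iff b-b_0\in[0,\delta)\ \text{ and }\ v-a_0b+u_0\in[-\delta^2,\delta^2).\end{aligned}$$

From this description we read off three facts.

* For fixed $b_0$ the sets $\pi_zU$ are disjoint and cover $U$. For fixed $a_0$ the sets $\lambda_zV$ cover each point at most twice.
* The products $\pi_zU\times\lambda_zV$ are disjoint, cover all incident pairs of $U\times V$, and lie in $\{|Q|\le2\delta^2\}$.
* A given $\delta$-square meets $\pi_zU$ for at most $5\delta^{-2}$ triples $z$, and the same holds for $\lambda_zV$. Indeed one of $a_0,b_0$ is determined, and each choice of the other confines $u_0$ to an interval of length $2\delta+2\delta^2$.

For $A\subseteq A_0$ and $B\subseteq B_0$ put $A_z=U\cap\pi_z^{-1}A$ and $B_z=V\cap\lambda_z^{-1}B$. The first fact gives $\delta^4\sum_z|A_z|\le\alpha$ and $\delta^4\sum_z|B_z|\le2\beta$. The second fact and a change of variables give $I_0(A\times B)=\delta^4\sum_zI_0(A_z\times B_z)$.

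Each $A_z\times B_z$ of positive mass forms, with the composed zoom, a view of $R$. Its value is at most twice that of the initial view. Therefore

$$I_0(A\times B)\le m_0\Bigl(\frac{2\delta^{-1/8}}{\alpha\beta}\Bigr)^{1/3}\ \delta^4\sum_z\bigl(|A_z||B_z|\bigr)^{1/3}.\tag{6}$$

If at most $Z$ terms of the sum are nonzero, Hölder's inequality bounds the right side by $m_0(4\delta^{-1/8}\cdot\delta^4Z)^{1/3}$.

Call a $\delta$-square $\omega$ *heavy* for $A_0$ if $|A_0\cap\omega|>M\delta^{7/4}\alpha$, and define heavy squares for $B_0$ likewise with $\beta$. On each side there are at most $\delta^{-7/4}/M$ of them. Apply (6) to the part of one set that lies in its heavy $\delta$-squares, and to the whole of the other set. By the third fact $\delta^4Z\le5\delta^{1/4}/M$, so this rectangle has mass at most $m_0(20\,\delta^{1/8}/M)^{1/3}$. For a large absolute constant $M$ these bounds, summed over all $\delta$ and both sides, amount to at most $m_0/2$.

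From now on let $A$ and $B$ be what remains of $A_0$ and $B_0$ after all heavy squares are removed. The mass $m$ of $A\times B$ is at least $m_0/2$, so this view has value at least $\Phi(R)/16$.

If $|f|\le1_A$, then $|E_\delta f|\le M\delta^{-1/4}\alpha$ and $\int|E_\delta f|\le\alpha$. Hence $\|E_\delta f\|\le C\delta^{-1/8}\alpha$. Similarly $\|E_\delta g\|\le C\delta^{-1/8}\beta$ if $|g|\le1_B$. By (3),

$$\begin{aligned}&|I_t(E_{\delta/2}f,E_{\delta/2}g)-I_t(E_\delta f,E_\delta g)|\\&\qquad\le|I_t(E_{\delta/2}f-E_\delta f,\,E_{\delta/2}g)|+|I_t(E_\delta f,\,E_{\delta/2}g-E_\delta g)|\le C\delta^{1/4}\alpha\beta.\end{aligned}$$

The averages converge to $f$ and $g$ in $L^2$. Summing over scales therefore gives $|I_t(f,g)-I_t(E_\delta f,E_\delta g)|\le C\delta^{1/4}\alpha\beta$ for all $t$. For $0<|t|\le1$ choose $\delta$ with $\delta/2<|t|\le\delta$, and apply (2) to $E_\delta f$ and $E_\delta g$. This yields

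$$|I_t(f,g)-I_0(f,g)|\le C|t|^{1/4}\alpha\beta.\tag{7}$$

It remains to show $\alpha\beta\le Cm$. Let $\delta\le1/2$. By (6), Hölder's inequality and $m\ge m_0/2$,

$$\frac{\delta^{1/8}\alpha\beta}{64}\le\delta^4\sum_z|A_z||B_z|.$$

By the second fact, (1) and (7),

$$\delta^4\sum_z|A_z||B_z|\le\delta^{-2}\int_{-2\delta^2}^{2\delta^2}I_t(A\times B)\,dt\le4m+C\delta^{1/2}\alpha\beta.$$

Taking $\delta$ to be a small absolute constant gives $\alpha\beta\le Cm$. This proves (4) and (5).

In Steps 3 and 4 we fix a rectangle $A\times B$ of mass $m>0$ that satisfies (4) and (5), and we restrict all comparisons to it.

**Step 3: One comparison.** *Let $G$ be a comparison and $k\ge1$ an integer. Then $G$ contains a (possibly empty) rectangle of mass at least $k^{-5}(I_0(G)-Cm/k)$, and*

$$|I_t(G)-I_0(G)|\le Cm/k\qquad\text{for }|t|\le k^{-24}.\tag{8}$$

Partition $A$ into $k^5$ sets $A_1,A_2,\ldots$ of equal area, in nondecreasing order of $\varphi$. Put $\ell\in B$ into $B_j$ if $j$ is the least index for which $A_j\times\{\ell\}$ meets $G$, and into $B_{k^5}$ if there is none. Then $G^-\subseteq G\subseteq G^-\cup D$, where

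$$G^-=\bigcup_j\Bigl(\bigcup_{i>j}A_i\Bigr)\times B_j,\qquad D=\bigcup_jA_j\times B_j.$$

With independent uniform signs $s_j=\pm1$, the indicator of $D$ is the expectation of $\bigl(\sum_js_j1_{A_j}(p)\bigr)\bigl(\sum_js_j1_{B_j}(\ell)\bigr)$. So (5) gives $|I_t(D)-I_0(D)|\le C|t|^{1/4}m$ for $|t|\le 1$.

By (4) we have $|D|\le Cmk^{-5}$. By (1), some $t\in[0,k^{-4}]$ has $I_t(D)\le Cm/k$. Hence $I_t(D)\le Cm/k$ for all $|t|\le k^{-4}$.

Finally $G^-$ is a disjoint union of $k^5$ rectangles. The one of largest mass proves the first assertion. Applying (5) to each of them proves (8).

**Step 4: One query.** *For any comparisons $G_1,\ldots,G_L$ there is a subrectangle of $A\times B$ of mass at least $(2L)^{-C}m$ that is contained in one $G_i$ or is disjoint from all of them.*

Put $\eta=1/(C_1L)$ and $k=C_2L^3$, with large integer constants $C_1,C_2$ to be chosen. If some $G_i$ contains a rectangle of mass at least $m/k^6$, we are done. Otherwise Step 3 gives $I_t(G_i)\le Cm/k$ for all $i$ and all $|t|\le k^{-24}$.

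Choose $\delta$ with $k^{-24}/10<\delta\le k^{-24}/5$. A *cell* is a product $\omega\times\omega'$ of $\delta$-squares in $U$ and $V$. Let $W$ be the union of the cells that meet $\{|Q|\le\delta\}$. Since $Q$ varies by at most $4\delta$ on a cell, every $D\subseteq A\times B$ satisfies

$$\int_{-\delta}^{\delta}I_t(D)\,dt\le|D\cap W|\le\int_{-5\delta}^{5\delta}I_t(D)\,dt.\tag{9}$$

In particular $|(A\times B)\cap W|\le C\delta m$ and $|G_i\cap W|\le C\delta m/k$.

Write $G_i=\{\varphi_i\ge\psi_i\}$. We define functions $\bar\varphi_i$ and $\bar\psi_i$ that are constant on $\delta$-squares. On $\omega$, let $\bar\varphi_i$ be the largest $y$ in the range of $\varphi_i$ with

$$|\{p\in A\cap\omega:\varphi_i(p)\ge y\}|\ge\eta\,|A\cap\omega|.$$

On $\omega'$, let $\bar\psi_i$ be the smallest $y$ in the range of $\psi_i$ with $|\{\ell\in B\cap\omega':\psi_i(\ell)\le y\}|\ge\eta\,|B\cap\omega'|$. Put

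$$\bar G_i=\{\bar\varphi_i\ge\bar\psi_i\},\qquad A^*=A\cap\bigcap_i\{\varphi_i\le\bar\varphi_i\},\qquad B^*=B\cap\bigcap_i\{\psi_i\ge\bar\psi_i\}.$$

Within $A^*\times B^*$ we have $G_i\subseteq\bar G_i$. Hence the set

$$\Gamma=(A^*\times B^*)\setminus\bigcup_i\bar G_i$$

is disjoint from every $G_i$. We show that it has mass at least $m/2$.

On a cell where $\bar\varphi_i\ge\bar\psi_i$, the set $G_i$ occupies at least a fraction $\eta^2$ of the part of $A\times B$ in that cell. Thus $|\bar G_i\cap W|\le C\delta m/(k\eta^2)$. By (9), some $|t|\le\delta$ has $I_t(\bar G_i)\le Cm/(k\eta^2)$. Since $\bar G_i$ is itself a comparison, (8) gives $I_0(\bar G_i)\le Cm/(k\eta^2)$.

The deleted set $D=(A\times B)\setminus(A^*\times B^*)$ occupies at most a fraction $2L\eta$ of the part of $A\times B$ in each cell. Thus $|D\cap W|\le CL\eta\,\delta m$. As $D$ is a difference of two nested rectangles, (9) and (5) give $I_0(D)\le C(L\eta+\delta^{1/4})m$. Altogether

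$$I_0(\Gamma)\ge m-C\Bigl(L\eta+\delta^{1/4}+\frac{L}{k\eta^2}\Bigr)m\ge\frac m2,$$

if first $C_1$ and then $C_2$ is chosen large enough.

There are $2\delta^{-4}$ cells, and $\Gamma$ meets each in a rectangle. One of these rectangles has mass at least $\delta^4m/4\ge(2L)^{-C}m$.

**Step 5: The path.** We walk down the tree with a rectangle $R$ all of whose elements reach the current node. Initially $R=U\times V$ and $\Phi(R)\ge1/2$.

At a node with $L$ comparisons, take the view of $R$ from Step 2 and pull the comparisons back along its zoom. Let $A'\times B'$ be the rectangle from Step 4. The answer to the query is constant on $R'=\pi A'\times\lambda B'$, and

$$\Phi(R')\ge(2L)^{-3C}\,\Phi(R)/16.$$

So if the tree has cost $q$, we arrive at a leaf with $\Phi(R)\ge2^{-Cq-1}$.

Apply Step 2 once more. The resulting view has ratio $r\ge(\Phi(R)/16)^8$. By (5) there is an absolute constant $t_1>0$ with $I_{\pm t_1}(A\times B)\ge m/2>0$. Hence $Q$ takes both values $\pm r^2t_1$ on $R$. The output is constant on $R$, so $\gamma>r^2t_1\ge2^{-C(q+1)}$. ∎

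We now return to boolean inputs. Give $(x,y)$ to one player and $(x',y')$ to the other, so that a comparison has the form $\varphi(x,y)\ge\psi(x',y')$. Every linear inequality in the input bits is such a comparison.

**Theorem 3** *For every curved $h$, any decision tree of queries that computes $F^h_n$ has cost $\Omega(n)$.*

**Proof:** Let $\kappa=h''(\xi)\ne0$ and $\rho=2^{-n/3}$. To a point $(a,u)\in U$ assign the strings $x$ and $y$ that consist of the first $n$ binary digits of

$$\frac\xi2+\rho a\qquad\text{and}\qquad\frac{h(\xi)}2+h'(\xi)\rho a+\kappa\rho^2\Bigl(\frac{a^2}2+u\Bigr).$$

Assign $x'$ and $y'$ to a line $(b,v)\in V$ by the same formulas. For large $n$ all four numbers lie in $[0,1)$, and the rounding errors are at most $\rho^3$. Taylor's formula gives

$$Y-h(X)=\kappa\rho^2(u+v-ab)+O(\rho^3).$$

So the tree, with its outputs exchanged if $\kappa<0$, satisfies the hypothesis of Theorem 2 for some $\gamma=O(2^{-n/3})$. ∎

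**Remark:** A $\mathrm P^{\mathrm{NP}}$ communication protocol is a decision tree whose queries are unions of rectangles, with the same cost up to a constant factor. Hence $SQ_n$ has $\mathrm P^{\mathrm{NP}}$ communication complexity $\Theta(n)$. Split $X=X_1+X_2$ and $Y=Y_1+Y_2$ into the shares of the two players. The sign of

$$(Y_1-X_1^2+4^{-n}/2)+(Y_2-X_2^2)-2X_1X_2$$

determines $SQ_n$, so its sign-rank is at most $3$. By [2] the product method therefore gives only the bound $O(1)$. Göös, Kamath, Pitassi and Watson [6] used a lifting theorem to construct a function with a polylogarithmic product bound and $\mathrm P^{\mathrm{NP}}$ complexity $n^{\Omega(1)}$. Theorem 3 widens this gap to $O(1)$ versus $\Omega(n)$, which is the largest possible.

### 2.3 Computation with Piecewise Constant Response Functions

Our lower bound also covers *clocked* networks. These have arbitrary response and threshold functions, but their neurons may fire only at $T$ prescribed times.

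**Theorem 4** *Let $h$ be curved.*

*a) Any network of $N$ neurons of type A with $K$ pieces that computes $F_n^h$ emits $\Omega\bigl(n/\log^2(nNK)\bigr)$ spikes on some input.*

*b) Any clocked network of $N$ neurons that computes $F^h_n$ emits $\Omega\bigl(n/\log^2(2NT)\bigr)$ spikes on some input.*

**Proof:** Suppose that the network emits at most $S$ spikes on every input. We may assume $S\le n$. Describe a spike by a pair $(t,v)$ of a time and a neuron, and order these pairs lexicographically. We build a decision tree that finds the spikes one after another.

Assume that the first $j<S$ spikes are known, and let $t_j$ be the time of the last one ($t_0=0$). Compute all potentials and thresholds as if there were no further spikes. Then for each fixed pair $(t,v)$ the firing condition is a linear inequality in the input bits. The next spike is the first later pair whose inequality holds.

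In *part a)* the potential and threshold of $v$ are right-continuous step functions of $t$. Their jumps lie in a set of at most $(4n+j+2)K$ times, which depends only on the known spikes. If the next spike belongs to $v$, it occurs at one of these times or at $t_j$. So there are at most $L=8nNK$ candidates for the next spike. In *part b)* there are at most $NT$ candidates, and we put $L=NT$. We discard candidates after the end of the output window.

Whether one of the first $i$ candidates satisfies its inequality is a single query. Binary search finds the next spike, or shows that there is none, with $\lceil\log(L+1)\rceil$ queries of cost at most $\log(2L)$ each. After at most $S$ rounds the output is known. The tree has cost $O(S\log^2(2L))$, and Theorem 3 completes the proof. ∎

For networks of polynomial size the bound is $\Omega(n/\log^2n)$. If each neuron fires $O(1)$ times, as it must in a bounded time window with a fixed refractory period, this is also a bound on the number of neurons. The next result shows that it can be improved by at most a factor $O(\log n)$.

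**Theorem 5** *$SQ_n$ is computed by a feedforward network of $O(n/\log n)$ neurons of type A with $O(n^3)$ pieces, each of which fires at most once.*

**Proof:** We first describe how one neuron rounds a number and looks it up in a table. Let $R$ be a positive integer. Suppose that the synapses of a neuron contribute a constant $\lambda\in[0,R+1)$ during $R+1$ consecutive intervals of length $W$, numbered $0,\ldots,R$. Let the reference neuron add $M+i$ during interval $i$, and nothing at other times. Let the threshold be $M+R$, with $M$ so large that the neuron cannot fire at other times.

With a long refractory period the neuron fires exactly once, at the start of interval $R-\lfloor\lambda\rfloor$. Now give an outgoing synapse a response function with consecutive steps of length $W$ and heights $c(0),\ldots,c(R)$. For a suitable delay it delivers $c(\lfloor\lambda\rfloor)$ throughout any prescribed later interval of length $W$. Here $c$ is an arbitrary table with values of one sign.

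For large $n$ choose $k=\lceil(2n+2)/\log n\rceil$ distinct primes $p_1,\ldots,p_k\in(n,n^2]$, and let $\Pi$ be their product. The integer $Z=2^nX$ satisfies $Z^2<\Pi$. Put

$$\lambda_j=\sum_i(2^{n-i}\bmod p_j)(x_i+x_i').$$

Then $\lambda_j\equiv Z\pmod{p_j}$ and $0\le\lambda_j\le2n^3$. Let $c_j(i)\in[0,\Pi)$ be the integer congruent to $i^2$ modulo $p_j$ and to $0$ modulo the other primes. By the Chinese remainder theorem, the sum $\Sigma=\sum_jc_j(\lambda_j)$ satisfies

$$Z^2=\Sigma-\Pi\lfloor\Sigma/\Pi\rfloor.$$

The first layer has $k$ neurons of the above kind, with inputs $\lambda_j$, $R=2n^3$ and $W=k$. One further neuron receives $\Sigma/\Pi\in[0,k)$ from them, and uses $R=k-1$ and $W=1$. During a later interval of length $1$ the output neuron receives

$$4^nY-\Sigma+\Pi\lfloor\Sigma/\Pi\rfloor=4^n(Y-X^2).$$

It has a large threshold $M$, and receives $M$ from the reference neuron during this interval only. Hence it fires if and only if $Y\ge X^2$. ∎

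Theorems 1 and 4 answer our question. On boolean inputs, two neurons with triangular pulses, or one neuron with a smooth EPSP, can do the work of $n^{1-o(1)}$ rectangular spikes. They have the same advantage over networks with polynomially many neurons and clock ticks. Moreover type A networks and sigmoidal nets are *incomparable* on boolean inputs: $CD_n$ separates them in one direction [12], and $SQ_n$ in the other.

These results concern the noise-free model. The constructions of Theorem 1 need precision exponential in $n$, while the lower bounds allow unlimited precision. We have not closed the logarithmic gap between Theorems 4 and 5. We also leave open whether some boolean function has sigmoidal nets of constant size but needs polynomially many spikes of type B.
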